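# Optimal Error Bounds for Weakly Stable Transductive Learning

Claude

*Autonomous unpublished manuscript*

**Abstract.** We sharpen the error bound of El-Yaniv and Pechyony for weakly stable transductive algorithms. In their bound three of the stability parameters are multiplied by powers of the training set size. We remove these factors and drop the assumption of uniform stability. In particular, the fraction of unstable exchanges enters the new bound linearly, with a coefficient that depends only on the confidence level. For training and test sets of equal size we prove a matching lower bound over a five-parameter range. The proof rests on a new concentration inequality for averages over exchanges. As an application, we reduce the number of sampled exchanges needed to estimate stability from order $m^4$ to order $\sqrt m$.

## 1 Introduction

In distribution-free transduction [14] a learner sees $m+u$ points, obtains the labels of a random $m$-subset, and must label the other $u$ points. One way to relate its training and test errors is to measure how its output reacts when a training point and a test point trade places. El-Yaniv and Pechyony [8] found worst-case control of this reaction too demanding for useful algorithms, and introduced *weak transductive stability*. It has two requirements. Outside a $\delta_b$-fraction of exchanges, at most a $\delta_a$-fraction of the predictions move by more than $\beta_1$. Outside a $\delta_2$-fraction of exchanges, the prediction at the exchanged training point moves by at most $\beta_2$.

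Their main result [8, Theorem 2] bounds the test error by the empirical error at margin $\gamma$ plus a slack term. Take $u=m$, confidence $1-\delta\ge1/2$ and $\Lambda=1+\ln(1/\delta)$. If no useful worst-case stability bound is available, their slack is at least of order

$$
\frac{\beta_2}{\gamma}+\delta_2+\Big(\frac{\beta_1}{\gamma}+\delta_a+\frac1m\Big)\sqrt{m\Lambda}+\frac{m^{3/2}\,\delta_b}{\delta}\sqrt\Lambda .
$$

It tends to zero only if $\beta_1,\delta_a=o(m^{-1/2})$ and $\delta_b=o(m^{-3/2})$. Estimating stability with such a small $\delta_b$ is very expensive, and tightening the bound was left as future work in [8].

Here we prove a bound for all $m$, $u$ and all values of the parameters (Theorem 1). When $u=m$ and $\delta_a\le\delta_2$, its slack is a constant times

$$
\frac{\beta_2}{\gamma}+\frac{\beta_1}{\gamma}\Lambda+\sqrt{\Big(\delta_a+\frac1m\Big)\Lambda}+\frac{\delta_b+\delta_2}{\delta}. \tag{1}
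$$

So the slack vanishes whenever the stability parameters do, however slowly. We show that (1) is optimal up to an absolute constant (Theorem 3). A second, simpler bound (Theorem 2) covers extremely stable algorithms, so that up to constants our results are never weaker than those of [8]. Finally, we apply the new bound to data-dependent stability estimation.

## 2 Related Work

Exponential bounds for uniformly stable inductive algorithms go back to Bousquet and Elisseeff [2]. For stability $\beta$ their slack contains the term $\beta\sqrt{m\Lambda}$, as do the transductive bounds of [6, 8]. In induction this term was reduced by Feldman and Vondrák [9, 10], and then to $\beta\Lambda\ln m$ by Bousquet et al. [3]. Nguyen-Cung and Nguyen [12] removed the logarithm, and later treated Hilbert spaces and unequal worst-case sensitivities [13]. The resulting rate $\beta\Lambda+\sqrt{\Lambda/m}$ is optimal [7, 13]. These results concern independent examples and assume stability at every sample.

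Stability with exceptions was studied in induction by Kutin and Niyogi [11]. Bounded difference inequalities that allow exceptions appear in [5, 8, 15]. In them the effect of the exceptional probability grows with the number of coordinates. Another approach assumes stability in $L_q$ with $q\ge2$ [1, 16]. A $\delta_b$-fraction of large changes then contributes a stability parameter of order $\delta_b^{1/q}\ge\sqrt{\delta_b}$. Our bound has the optimal rate of [12] when there are no exceptions, a sub-Gaussian dependence on $\delta_a$, and a linear dependence on $\delta_b$. We know of no earlier bound with these properties, in either transduction or induction.

Our proof uses Stein's method of exchangeable pairs, which Chatterjee [4] developed into a tool for concentration. We exchange several pairs at once, with weights obtained by an inversion of the classical Abel–Gončarov type. Products of increments over the coordinates in which two vertices of a cube differ, and the estimate that makes them summable, occur in the fixed-point argument of [12]. That argument suggested our Lemma 2. One of our lower bound examples uses the idea, found in [7], of applying a ramp to a unique extreme score.

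## 3 Problem Setup and Preliminaries

Let $n\triangleq m+u$, $k\triangleq\min\{m,u\}$ and $[r]\triangleq\{1,\dots,r\}$. Fix points $x_1,\dots,x_n$ with labels $y_p\in\{\pm1\}$. The training set is indexed by a uniformly random $m$-subset $S\subset[n]$. A deterministic algorithm $\mathcal A$ outputs soft labels $\mathcal A_S(x_p)\in[-1,1]$. For $\gamma>0$ its margin loss at $x_p$ is

$$L_p(S)\triangleq\min\{1,(1-y_p\mathcal A_S(x_p)/\gamma)_+\}.$$

The averages of $L_p(S)$ over $p\in S$ and over $p\notin S$ are $\hat R_m^\gamma$ and $R_u^\gamma$, and $G(S)\triangleq R_u^\gamma-\hat R_m^\gamma$. The test error $R_u\le R_u^\gamma$ is the fraction of $p\notin S$ with $y_p\mathcal A_S(x_p)\le0$. The letters $c,C$ denote positive absolute constants that may change from line to line. Throughout, $\Lambda\triangleq1+\ln(1/\delta)$.

An *exchange* of $S$ is a pair $e=\{i,j\}$ with $i\in S$ and $j\notin S$. It produces $S^e\triangleq S\oplus e$, where $\oplus$ is symmetric difference. Note that $e$ is also an exchange of $S^e$. Inside probabilities and expectations, $e,f,e_0,e_1,\dots$ are uniform exchanges of $S$, independent given $S$. If the exchanges $e_l$, $l\in T$, are pairwise disjoint and $D\subset T$, then $S^D$ is the result of applying those with $l\in D$. We use the following fact repeatedly.

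**Invariance.** *For fixed $D\subset T$, the map $(S,(e_l)_{l\in T})\mapsto(S^D,(e_l)_{l\in T})$ is a probability-preserving involution of the event that the $e_l$, $l\in T$, are pairwise disjoint.*

It holds because all outcomes $(S,(e_l)_{l\in T})$ are equally likely.

We also need a bounded substitute for the exponential function.

**Lemma 1.** *There is an absolute constant $C_0$ with the following property. Let $t>0$, let $N\ge1$ be an integer and put $\lambda\triangleq C_0N/t$. There is an entire function $\varphi$ that satisfies, on the real line,*

$$
0<\varphi<1,\qquad 0<\varphi'\le\min\{\lambda\varphi,\,2/t\},\qquad|\varphi^{(r+1)}|\le\lambda^r\varphi'\quad(r\ge0), \tag{2}
$$

*and such that every bounded random variable $X$ obeys*

$$
\mathbf P\{X\ge t\}\le C\exp(-cN)+\frac{16}{3t}\,\mathbf E\Big[\Big(X-\frac{|X|}2-\frac t8\Big)\varphi(X)\Big]. \tag{3}
$$

**Proof:** Consider the even entire function

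$$h(z)\triangleq\frac{6(z-\sin z)}{z^3}=3\int_0^1(1-s)^2\cos(sz)\,ds .$$

For real $z\neq0$ we have $0<h(z)<1$. The ratio $(1/h(z)-1)/z^2$ tends to $1/20$ at zero and to $1/6$ at infinity. Hence

$$(1+Cz^2)^{-1}\le h(z)\le(1+cz^2)^{-1}\qquad(z\in\mathbb R).$$

For complex $w$, $|h(w)|\le C\exp(|\operatorname{Im}w|)/(1+|w|^2)$. Cauchy's estimate on the circle of radius $r\ge1$ about a real $z$ gives

$$|h^{(r)}(z)|\le C\exp(r)(1+r^2)/(1+z^2)\le C_0^rh(z).$$

By Leibniz's rule, the probability density $K\triangleq h^N/\int h^N$ satisfies $|K^{(r)}|\le(C_0N)^rK$.

Let $Z$ have density $K$, let $V$ be independent and uniform on $[1/2,1]$, and let $\varphi$ be the distribution function of $t(Z+V)$. Then $\varphi'(z)=\frac2t\int_{1/2}^1K(z/t-s)\,ds$. So $\varphi$ is entire, $0<\varphi'\le2/t$ and $|\varphi^{(r+1)}|\le\lambda^r\varphi'$. Integrating the case $r=1$ from $-\infty$ gives $\varphi'\le\lambda\varphi$.

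For $z\le t/4$ put $y=1/2-z/t\ge1/4$. Since $\int h^N\ge c/\sqrt N$,

$$\varphi(z)\le\mathbf P\{Z\ge y\}\le C\sqrt N\,(1+c/16)^{1-N}\int_y^\infty\frac{ds}{s^2}\le \frac{C\exp(-cN)}y .$$

Also $t+|z|\le7ty$. So $(z-|z|/2-t/8)\varphi(z)\ge-Ct\exp(-cN)$ for $z\le t/4$. The same expression is nonnegative for $z\ge t/4$. It is at least $3t/16$ for $z\ge t$, because $\varphi(t)\ge1/2$. Taking expectations proves (3). $\square$

## 4 Concentration Bound

The gap $G(S)$ is the average of $L_j(S)-L_i(S)$ over all exchanges of $S$. For a stable algorithm this summand nearly changes sign under its own exchange and hardly moves under the others. In this section we study averages with these two properties, allowing exceptions to both.

### 4.1 An Identity on the Cube

An *array* on a finite set $T$ is a family of reals $a_l(x)$, indexed by $l\in T$ and $x\subset T$. By restriction it gives an array on each subset of $T$. It is *$\alpha$-flat* if, for all $x$ and all $p\ne l$,

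$$|a_l(x)+a_l(x\oplus\{l\})|\le\alpha,\qquad|a_l(x)-a_l(x\oplus\{p\})|\le\alpha .$$

In an $\alpha$-flat array, if $|x\oplus y|=d$, then

$$
|a_l(x)+a_l(y)|\le d\alpha\ \ (l\in x\oplus y),\qquad|a_l(x)-a_l(y)|\le d\alpha\ \ (l\notin x\oplus y). \tag{4}
$$

For a set $D$ of positive integers, write $D_0\triangleq D\cup\{0\}$.

**Lemma 2.** *For finite sets $D\subset E$ of positive integers there are polynomials $\kappa_E$, in the entries of an array on $E$, and $q_{E,D}$, in the entries of an array on $E_0$, with the following properties. They commute with relabeling of the positive integers, $\kappa_\emptyset=1$, and:*

*(a) $q_{E,D}$ is unchanged when each $a_l(x)$ is replaced by $a_l(x\oplus D_0)$.*

*(b) For every finite set $T$ of positive integers and every array on $T_0$,*
$$\sum_{D\subset E\subset T}q_{E,D}\prod_{l\in T\setminus E}\big(a_l(D_0)-a_l(\emptyset)\big)=\kappa_T .$$

*(c) If $|E|=r$, then on $\alpha$-flat arrays $|\kappa_E|\le r!\,(7\alpha)^r$ and $|q_{E,D}|\le r!\,(14\alpha)^r$.*

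**Proof:** Fix an array on $T_0$. We compute with commuting variables $\varepsilon_l$, $l\in T$, subject to $\varepsilon_l^2=0$, and write $\varepsilon^D=\prod_{l\in D}\varepsilon_l$. Define $\psi(x)$, $x\subset T_0$, by requiring

$$
\sum_{F\subset T}\varepsilon^F\,\psi(x\oplus F)\prod_{l\in F}a_l(x\oplus F)=1\qquad\text{for all }x. \tag{5}
$$

The term $F=\emptyset$ is $\psi(x)$, so (5) determines the coefficients of $\psi$ by induction on their degree. Put

$$g(x)\triangleq\prod_{l\in T}(1+\varepsilon_la_l(x)),\qquad\kappa(x)\triangleq\psi(x)\,g(x)^{-1}=\sum_{E\subset T}\kappa_E(x)\,\varepsilon^E,$$

where $g(x)^{-1}=\prod_l(1-\varepsilon_la_l(x))$. The same induction shows that $\kappa_\emptyset(x)=1$ and that $\kappa_E(x)$ is a polynomial in the entries $a_l(x\oplus F)$, $l\in E$, $F\subset E$. This polynomial depends on neither $T$ nor $x$, and it commutes with relabeling.

For any $x,z\subset T_0$ we have

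$$
\sum_{D\subset T}\varepsilon^D\,\psi(z\oplus D)\prod_{l\in D}\big(a_l(x)+a_l(z\oplus D)\big)=g(x).
$$

To see this, expand the product. Let $F'$ be the set of indices that contribute $a_l(x)$, and let $F=D\setminus F'$. For fixed $F'$ the sum over $F$ may be extended to all subsets of $T$, since $\varepsilon^{F'}\varepsilon^F=0$ when the two sets meet. By (5) at $z\oplus F'$, this sum equals $\varepsilon^{F'}\prod_{l\in F'}a_l(x)$. Summing over $F'$ gives $g(x)$.

Divide the last display by $g(x)$. With $y$ standing for $z\oplus D$, we get

$$
\sum_{D\subset T}\varepsilon^D\kappa(y)\prod_{l\in D}\big(a_l(x)+a_l(y)\big)\prod_{l\in T\setminus D}\Big(1+\varepsilon_l\big(a_l(y)-a_l(x)\big)\Big)=1. \tag{6}
$$

Now define $\kappa_E\triangleq\kappa_E(\emptyset)$ and

$$
q_{E,D}\triangleq\prod_{l\in D}\big(a_l(\emptyset)+a_l(D_0)\big)\sum_{F\subset E\setminus D}\kappa_F(\emptyset)\,\kappa_{E\setminus(D\cup F)}(D_0).
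$$

This expression is symmetric in the vertices $\emptyset$ and $D_0$, which is (a). For (b), take $x=\emptyset$ and $z=\{0\}$ in (6), multiply by $\kappa(\emptyset)$, and compare the coefficients of $\varepsilon^T$.

For (c), we bound $\kappa_E(x)$ at all $x$ by induction on $r=|E|$. Let $r\ge1$, take $z=x$ in (6), and extract the coefficient of $\varepsilon^E$. The term $D=\emptyset$ gives $\kappa_E(x)$. Group the other terms by $d=|D|$ and by the number $s$ of variables taken from the last product. By (4) and the induction hypothesis,

$$
|\kappa_E(x)|\le\sum_{\substack{d\ge1,\ s\ge0\\ d+s\le r}}\frac{r!}{d!\,s!}(d\alpha)^{d+s}(7\alpha)^{r-d-s}
\le r!\,(7\alpha)^r\sum_{d\ge1}\Big(\frac{\exp(8/7)}7\Big)^d\le r!\,(7\alpha)^r .
$$

Here we used $d^d\le d!\exp(d)$ and $\exp(8/7)/7<1/2$. Finally, for $d=|D|$,

$$|q_{E,D}|\le((d+1)\alpha)^d\,(r-d+1)!\,(7\alpha)^{r-d}\le r!\,(14\alpha)^r,$$

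because $(d+1)^d\le3^dd!$ and $(r-d+1)!\le2^{r-d}(r-d)!$. $\square$

### 4.2 Averages over Exchanges

Let $a(S,e)\in[-1,1]$ be defined for every $S$ and every exchange $e$ of $S$, and let $\alpha>0$. For exchanges $e,f$ of $S$, put $\Delta(S,e,f)\triangleq|a(S^e,f)-a(S,f)|$ if they are disjoint, and $\Delta(S,e,f)\triangleq0$ otherwise. Define

$$H(S)\triangleq\mathbf E_e\,a(S,e),\qquad\tau(S,e)\triangleq\mathbf E_f\big[\Delta(S,e,f)\,\mathbf 1\{\Delta(S,e,f)>\alpha\}\big].$$

**Lemma 3.** *Let $v\ge2(1/m+1/u)$. Suppose there is a set $\mathcal R$ of pairs $(S,e)$, called regular, such that*

$$
\mathbf P(\mathcal R)\ge1-\eta,\qquad|a(S,e)+a(S^e,e)|\le\alpha\ \text{ on }\mathcal R,\qquad\mathbf E\big[\mathbf 1_{\mathcal R}\,(\tau-v)_+\big]\le\zeta .
$$

*Then for all $t>0$,*

$$
\mathbf P\{H\ge t\}\le C\exp\Big(-c\min\Big\{\frac t\alpha,\frac{t^2}v\Big\}\Big)+\frac{C\eta}t+\frac{C\zeta}{t^2}. \tag{7}
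$$

**Proof:** Let $N\triangleq\lfloor c_1\min\{t/\alpha,t^2/v\}\rfloor$, where $c_1$ is a small absolute constant. We may assume $t\le1$ and $N\ge1$, since otherwise (7) is trivial. Take $\varphi$ and $\lambda$ from Lemma 1. Then

$$\alpha\le c_1t,\qquad\lambda\alpha\le C_0c_1,\qquad\lambda v\le C_0c_1t. \tag{8}$$

We choose $c_1$ so small that these three quantities are at most $1$ and the geometric series below converge. The constants $C$ in Steps 1–5 can then be taken independent of $c_1$. Abbreviate

$$\Xi\triangleq v\,\mathbf E\varphi'(H)+\eta+\zeta/t .$$

Let $\chi_r$ be the indicator of the following event: $e_0,\dots,e_r$ are pairwise disjoint, all pairs $(S^x,e_l)$ with $x\subset[r]_0$ and $l\in[r]_0$ are regular, and the array $a_l(x)\triangleq a(S^x,e_l)$ on $[r]_0$ is $\alpha$-flat. The polynomials of Lemma 2 are evaluated at this array. Any expression multiplied by a vanishing indicator is read as zero.

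In a term of order $r$, let $D$ be an independent uniformly random subset of $[r]$, and let $S'\triangleq S^{D_0}$. We estimate in two ways the finite sum

$$
J\triangleq\sum_{r\ge0}\frac1{r!}\,\mathbf E\Big[\chi_r\,a(S,e_0)\,q_{[r],D}\;\varphi^{(r)}\Big(\frac{H(S)+H(S')}2\Big)\Big].
$$

*Step 1: symmetry.* By invariance we may interchange $S$ and $S'$. This preserves $\chi_r$, the argument of $\varphi^{(r)}$ and, by Lemma 2(a), $q_{[r],D}$. So $a(S,e_0)$ may be replaced by $(a(S,e_0)+a(S',e_0))/2$, whose modulus is at most $(r+1)\alpha/2$ by (4). Since $\varphi$ increases, (2) bounds the derivative in $J$ by $\lambda^r(\varphi(H(S))+\varphi(H(S')))$. Therefore

$$
|J|\le\alpha\,\mathbf E\varphi(H)\sum_{r\ge0}(r+1)(14\lambda\alpha)^r\le2\alpha\,\mathbf E\varphi(H). \tag{9}
$$

*Step 2: increments of $H$.* Suppose that $e_0,\dots,e_r$ are disjoint. For an exchange $f$ of $S$ disjoint from all of them, let $U(f)$ be $a(S',f)-a(S,f)$ clipped to $[-(r+1)\alpha,(r+1)\alpha]$. For other $f$ let $U(f)=0$. Put $\bar U\triangleq\mathbf E_fU(f)$.

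The exchanges disjoint from $e_0,\dots,e_r$ are the same at every vertex $S^x$. At each vertex the remaining exchanges form a fraction at most $(r+1)v/2$. Walk from $S$ to $S'$ by applying the $e_l$, $l\in D_0$, in increasing order. The clipping error at $f$ is at most the sum of $(\Delta(Z,e_l,f)-\alpha)_+$ over the steps $(Z,e_l)$ of this walk. Hence

$$
|H(S')-H(S)-\bar U|\le2(r+1)v+W,\qquad W\triangleq\sum_{\text{steps }(Z,e_l)}(\tau(Z,e_l)-v)_+ . \tag{10}
$$

By invariance, $\mathbf E[\chi_rW]\le(r+1)\zeta$. The case $r=0$ of (10) shows that

$$
|H(S^e)-H(S)|\le2\alpha+2v\qquad\text{whenever }\tau(S,e)\le v+\alpha. \tag{11}
$$

*Step 3: the cost of exceptions.* We claim that

$$
\alpha\,\mathbf E\big[(1-\chi_r)\,\varphi'(H(S))\big]\le C^{r+1}\,\Xi . \tag{12}
$$

Given $S$, the exchanges $e_0,\dots,e_r$ fail to be disjoint with probability at most $(r+1)^2v$. This case contributes at most $(r+1)^2\Xi$.

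Suppose they are disjoint. Call a vertex $Z=S^x$ *defective* if, for some $p,l\in[r]_0$, the pair $(Z,e_p)$ is not regular, or $\tau(Z,e_p)>v+\alpha$, or $\Delta(Z,e_p,e_l)>\alpha$. If $\chi_r=0$, some vertex is defective. Let $Z$ be one nearest to $S$ in the cube. Every step of a shortest path from $S$ to $Z$ starts at a non-defective vertex, so (11) applies to it. As $|(\ln\varphi')'|\le\lambda$, we get

$$\varphi'(H(S))\le\exp(4(r+1))\,\varphi'(H(Z)).$$

Take a union bound over $(x,p,l)$ and use invariance to move $Z$ to $S$. The disjoint case then contributes at most $2^{r+1}(r+1)^2\exp(4(r+1))$ times

$$
\alpha\,\mathbf E\Big[\varphi'(H)\Big(\mathbf 1_{\mathcal R^c}+\mathbf 1_{\mathcal R}\mathbf 1\{\tau>v+\alpha\}+\mathbf 1_{\mathcal R}\,\mathbf P_f\{\Delta>\alpha\}\Big)\Big]
\le\eta+\mathbf E\Big[\varphi'(H)\,\mathbf 1_{\mathcal R}\big((\tau-v)_++\tau\big)\Big]\le4\,\Xi .
$$

We used $\alpha\varphi'\le\lambda\alpha\le1$ and $\varphi'\le2/t$. This proves (12).

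*Step 4: expansion about $H(S)$.* Replace the argument of $\varphi^{(r)}$ in $J$ by $H(S)+\bar U/2$. By (10), the old and new arguments are at most $(r+1)v+W/2$ apart. Integrate $|\varphi^{(r+1)}|\le\lambda^r\varphi'$ between them. Within distance $(r+1)v$ of the new argument we have $\varphi'\le\exp(2(r+1))\,\varphi'(H(S))$, and elsewhere $\varphi'\le2/t$. So the replacement changes $J$ by at most

$$
\sum_{r\ge0}(14\lambda\alpha)^r(r+1)\Big(\exp(2(r+1))\,v\,\mathbf E\varphi'(H)+\frac\zeta t\Big)\le C\,\Xi .
$$

Next, expand $\varphi^{(r)}$ in its Taylor series at $H(S)$. Given $S,e_0,\dots,e_r$ and $D$, the power $\bar U^s$ is the expectation of $U(e_{r+1})\cdots U(e_{r+s})$. We obtain the absolutely convergent sum

$$
\sum_{r,s\ge0}\frac1{r!\,s!\,2^s}\,\mathbf E\Big[\chi_r\,a(S,e_0)\,q_{[r],D}\;\varphi^{(r+s)}(H(S))\prod_{l=r+1}^{r+s}U(e_l)\Big]. \tag{13}
$$

Replace $\chi_r$ by $\chi_{r+s}$ in (13). Since $0\le\chi_r-\chi_{r+s}\le1-\chi_{r+s}$, Lemma 2(c), (2) and (12) bound the change by

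$$
\sum_{r\ge0,\ s\ge1}14^r\,\frac{(r+1)^s}{s!}\,(\lambda\alpha)^{r+s-1}C^{r+s+1}\,\Xi .
$$

This is at most a constant times $\Xi$, because $(r+1)^s/s!\le\exp(r+1)$ and $\lambda\alpha$ is small.

*Step 5: resummation.* When $\chi_{r+s}=1$ no clipping occurs, by (4), so $U(e_l)=a_l(D_0)-a_l(\emptyset)$. Collect the terms with $r+s=\nu$, and write the expectation over $D$ as $2^{-r}\sum_{D\subset[r]}$. The numerical coefficient becomes $\binom\nu r/(2^\nu\nu!)$. The exchanges $e_1,\dots,e_\nu$ are exchangeable and $\chi_\nu$ is symmetric in them. So the factor $\binom\nu r$ can be replaced by a sum over the $r$-subsets $E\subset[\nu]$, with $E$ in the role of $[r]$. By Lemma 2(b), the modified sum (13) equals

$$
\sum_{\nu\ge0}\frac1{2^\nu\nu!}\,\mathbf E\big[\chi_\nu\,a(S,e_0)\,\kappa_{[\nu]}\,\varphi^{(\nu)}(H(S))\big].
$$

Define $\chi'_\nu\ge\chi_\nu$ in the same way as $\chi_\nu$, but from $e_1,\dots,e_\nu$ only, with $\chi'_0=1$. Replace $\chi_\nu$ by $\chi_\nu'$. The term $\nu=0$ changes by at most $2\eta$. By (12), the other terms change in total by at most

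$$\sum_{\nu\ge1}7^\nu(\lambda\alpha)^{\nu-1}C^{\nu+1}\,\Xi,$$

which is again a constant times $\Xi$.

Now $e_0$ occurs only in $a(S,e_0)$, and its average is $H(S)$. The term $\nu=0$ becomes $\mathbf E[H\varphi(H)]$. The remaining terms have total modulus at most

$$\sum_{\nu\ge1}(7\lambda\alpha)^\nu\,\mathbf E[|H|\varphi(H)]\le\tfrac12\,\mathbf E[|H|\varphi(H)].$$

We have shown that $\mathbf E[(H-|H|/2)\varphi(H)]\le J+C\,\Xi$. By (9) and $\varphi'\le\lambda\varphi$,

$$
\mathbf E\big[(H-|H|/2)\,\varphi(H)\big]\le(2\alpha+C\lambda v)\,\mathbf E\varphi(H)+C(\eta+\zeta/t).
$$

By (8), $2\alpha+C\lambda v\le t/8$ if $c_1$ is small enough. Inequality (3) now gives (7). $\square$

## 5 Weak Stability Bound

The following is Definition 3 of [8] without its requirement of uniform stability. We write $\delta_a,\delta_b$ for the parameters called $\delta_1^a,\delta_1^b$ there.

**Definition 1 (Weak Transductive Stability).** *Call $p$ sensitive to $(S,e)$ if $|\mathcal A_S(x_p)-\mathcal A_{S^e}(x_p)|>\beta_1$. The algorithm $\mathcal A$ has weak stability $(\beta_1,\beta_2,\delta_a,\delta_b,\delta_2)$ if*

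$$\mathbf P\{\text{at most }\delta_an\text{ indices are sensitive to }(S,e)\}\ge1-\delta_b, \tag{14}$$

$$\mathbf P\{|\mathcal A_S(x_i)-\mathcal A_{S^e}(x_i)|\le\beta_2\}\ge1-\delta_2, \tag{15}$$

*where $i$ is the member of $e$ that lies in $S$.*

Abbreviate $b_1\triangleq\beta_1/\gamma$, $b_2\triangleq\beta_2/\gamma$ and $\rho\triangleq\delta_an/k$. Our main result is the following.

**Theorem 1.** *Let $\mathcal A$ have weak stability $(\beta_1,\beta_2,\delta_a,\delta_b,\delta_2)$. For all $m,u\ge1$, $\gamma>0$ and $\delta\in(0,1)$, with probability at least $1-\delta$,*

$$
R_u\le R_u^\gamma\le\hat R_m^\gamma+C\left[b_2+b_1\Lambda+\sqrt{\Big(\rho+\frac1k\Big)\Lambda}+\frac{\delta_b+\delta_2}\delta+\min\Big\{\frac\rho\delta,\,b_2\Lambda\Big\}\right]. \tag{16}
$$

**Proof:** We may assume $\beta_1>0$; the case $\beta_1=0$ follows by a limit. For $e=\{i,j\}$ with $i\in S$, define

$$
M(S,e)\triangleq\operatorname{median}\{L_i(S)-b_2,\ L_i(S^e),\ L_i(S)+b_2\},\qquad a(S,e)\triangleq L_j(S)-M(S,e).
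$$

The number $M(S,e)$ lies between $L_i(S)$ and $L_i(S^e)$, and within $b_2$ of $L_i(S)$. Hence $|a|\le1$ and $G\le H+b_2$.

Declare $(S,e)$ regular if the event in (14) holds at $(S,e)$ and the event in (15) holds at both $(S,e)$ and $(S^e,e)$. We can take $\eta=\delta_b+2\delta_2$. The margin loss is $1/\gamma$-Lipschitz, so for regular pairs

$$a(S,e)=L_j(S)-L_i(S^e)=-a(S^e,e).$$

Let $f=\{i',j'\}$, with $i'\in S$, be disjoint from $e$. We have three bounds on $\Delta=\Delta(S,e,f)$.

1. Always, $\Delta\le2$.
2. If neither $i'$ nor $j'$ is sensitive to $(S,e)$, then $\Delta\le2b_1+2b_2$.
3. If, in addition, $i'$ is not sensitive to $(S^f,e)$, then each argument of the median moves by at most $b_1$, and so $\Delta\le2b_1$.

For regular $(S,e)$, the probability that $f$ contains an index sensitive to $(S,e)$ is at most $\rho$. Put $v\triangleq2\rho+4/k$. We apply Lemma 3 with two choices of $\alpha$.

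With $\alpha=2b_1+2b_2$ we have $\tau\le2\rho$ on regular pairs, so we can take $\zeta=0$.

With $\alpha=2b_1$ we have, on regular pairs,

$$
\tau(S,e)\le2\rho+2(b_1+b_2)\,\mathbf P_f\{f\cap e=\emptyset,\ i'\text{ is sensitive to }(S^f,e)\}.
$$

By invariance, the mean of the last probability is at most the probability that $j'$ is sensitive to $(S,e)$. By (14) this is at most $\delta_b+\rho$. So we can take $\zeta=2(b_1+b_2)(\delta_b+\rho)$, and then

$$\sqrt{\zeta/\delta}\le b_1+b_2+(\delta_b+\rho)/\delta .$$

For either choice, (7) shows that with probability at least $1-\delta$,

$$H\le C\big(\alpha\Lambda+\sqrt{v\Lambda}+\eta/\delta+\sqrt{\zeta/\delta}\big).$$

Both thresholds are deterministic, and the smaller one gives (16). $\square$

The first choice of $\alpha$ also gives the tail bound

$$
\mathbf P\{G\ge t\}\le C\exp\Big(-c\min\Big\{\frac t{b_1+b_2},\ \frac{t^2}{\rho+1/k}\Big\}\Big)+\frac{C(\delta_b+\delta_2)}t .
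$$

Indeed, this is trivial if $b_2>t/2$, and otherwise $G\ge t$ implies $H\ge t/2$. Replacing $L_p$ by $1-L_p$ gives the same bounds for $-G$.

Suppose $u=\Theta(m)$ and fix $\gamma$ and $\delta$. The slack in (16) is $O(m^{-1/2})$ as soon as $\beta_1,\beta_2,\delta_b,\delta_2=O(m^{-1/2})$ and $\delta_a=O(1/m)$. Without a useful uniform stability bound, [8] reaches this rate only if $\beta_1=O(1/m)$ and $\delta_b=O(1/m^2)$.

For extremely stable algorithms it can be better to bound the deviation of $G$ from its mean, as is done in [8]. The next lemma sharpens the inequality used there [8, Lemma 4]. Its proof combines Lemma 1 with the Poisson equation construction of [4].

**Lemma 4.** *Let $0<b\le B$. Suppose that $|F(S)-F(S^e)|$ is always at most $B$, and is at most $b$ with probability at least $1-\eta$. Then with probability at least $1-\delta$,*

$$F-\mathbf EF\le C\big(b\sqrt{k\Lambda}+kB\eta/\delta\big).$$

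**Proof:** Put $X=F-\mathbf EF$ and $\mu=mu/n\le k$. The random walk by exchanges is symmetric and irreducible. So there is a function $\Phi$ such that $a(S,e)\triangleq\Phi(S)-\Phi(S^e)$ satisfies $\mathbf E_e\,a(S,e)=X(S)$. Subtract these equations at $S$ and at $S^e$. The $n-2$ common neighbors of the two sets cancel, leaving

$$
(mu+1)\,a(S,e)=\sum_{f:\,f\cap e=\emptyset}a(S^f,e)+mu\,\big(F(S)-F(S^e)\big).
$$

The sum has $(m-1)(u-1)=mu+1-n$ terms. Hence $w\triangleq(|a|-\mu b)_+$ satisfies

$$(mu+1)\,w(S,e)\le\sum_{f:\,f\cap e=\emptyset}w(S^f,e)+mu\,\big(|F(S)-F(S^e)|-b\big)_+ .$$

Taking expectations and using invariance gives $\mathbf Ew\le\mu B\eta$. For $\varphi$ as in Lemma 1 we have $|\varphi(z)-\varphi(z')|\le\min\{1,\lambda|z-z'|(\varphi(z)+\varphi(z'))\}$. Therefore

$$
\mathbf E[X\varphi(X)]=\tfrac12\,\mathbf E\big[a(S,e)\big(\varphi(X(S))-\varphi(X(S^e))\big)\big]\le\mu\lambda b^2\,\mathbf E\varphi(X)+\mu B\eta .
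$$

Take $N=\lfloor t^2/(8C_0kb^2)\rfloor$, so that $\mu\lambda b^2\le t/8$. If $N\ge1$, then (3) gives

$$\mathbf P\{X\ge t\}\le C\exp\big(-ct^2/(kb^2)\big)+CkB\eta/t .$$

If $N=0$ this is trivial. Solving for $t$ completes the proof. $\square$

**Theorem 2.** *In the setting of Theorem 1, suppose also that no exchange moves any prediction by more than $\beta\ge\max\{\beta_1,\beta_2\}$. Put $B\triangleq2\beta/\gamma+2/k$ and $b\triangleq\min\{B,\ 2b_1+\rho\beta/\gamma+2/k\}$. With probability at least $1-\delta$,*

$$
R_u\le\hat R_m^\gamma+\frac{(1-\delta_2)\beta_2+\delta_2\beta}\gamma+C\Big(b\sqrt{k\Lambda}+\frac{kB\delta_b}\delta\Big). \tag{17}
$$

**Proof:** The two exchanged points change $G$ by at most $1/m+1/u\le2/k$. The other points change it by at most $2\beta/\gamma$, and by at most $2b_1+\rho\beta/\gamma$ on the event in (14). So Lemma 4 applies to $G$ with $\eta=\delta_b$. By invariance, $\mathbf EG=\mathbf E[L_i(S^e)-L_i(S)]$. By (15) this is at most $((1-\delta_2)\beta_2+\delta_2\beta)/\gamma$. $\square$

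To compare (17) with [8, Theorem 2], let $u\ge m\ge2$, $\rho<1$ and $\delta\le1/2$. That theorem has the same term for the mean. It has free parameters $\delta',\theta_1,\dots,\theta_m\in(0,1)$ and confidence $(1-\delta')(1-\delta_b\sum_i1/\theta_i)$. Its deviation term is at least

$$c\Big(\ln(1/\delta')\sum_{i=1}^m\max\{b,\theta_iB\}^2\Big)^{1/2}.$$

Confidence $1-\delta$ forces $\delta'\le\delta$ and $\delta_b\sum_i1/\theta_i\le\delta$. By the power mean inequality, $\sum_i\theta_i^2\ge m^3\delta_b^2/\delta^2$. So the deviation term of [8] is at least $c\,(b\sqrt m+m^{3/2}B\delta_b/\delta)\sqrt\Lambda$. The slack in (17) is therefore never larger, up to a constant, and its last term is smaller by a factor of order $\sqrt{m\Lambda}$.

## 6 Lower Bound

We now take $u=m$ and consider two ranges of parameters:

- **(R1)** $\beta_1\le\beta_2$, and both $\delta_a$ and $\delta_b$ lie in $[1/m,\delta_2]$;
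- **(R2)** $\beta_1=\beta_2$ and $\delta_a\le\delta_b=\delta_2$.

In both, $\rho=2\delta_a\le2\delta_2$. So the last term of (16) is absorbed, and the slack has the order (1).

**Theorem 3.** *There are absolute constants $c,\delta_0>0$ such that the following holds. Let $u=m$, $\gamma\in(0,1]$ and $\delta\le\delta_0$, and let the stability parameters satisfy (R1) or (R2), with $\delta_2\le1$. Then there are a labeled sample and an algorithm with this weak stability for which, with probability greater than $\delta$,*

$$
R_u-\hat R_m^\gamma\ge c\min\left\{1,\ b_2+b_1\Lambda+\sqrt{\Big(\delta_a+\frac1m\Big)\Lambda}+\frac{\delta_b+\delta_2}\delta\right\}.
$$

**Proof:** Take distinct points, all labeled $+1$. Any table of losses $L_p(S)\in[0,1]$ is realized by $\mathcal A_S(x_p)=\gamma(1-L_p(S))$. On the events constructed below every test loss is $0$ or $1$, so $R_u-\hat R^\gamma_m=G$ there. It suffices to attain each term, truncated at $1$, by a separate example.

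For $p\in[m]$ let $\xi_p=1$ if $p\notin S$, and $\xi_p=-1$ otherwise. Put $\sigma=\sum_{p\le m}\xi_p$. In the first three examples the losses depend only on $\xi$ and vanish for $p>m$, so that $G=\frac1m\sum_{p\le m}\xi_pL_p$. By the standard entropy bounds on binomial coefficients, each vector $\xi$ has probability

$$\binom m{(m+\sigma)/2}\Big/\binom{2m}m\ge2^{-m}\exp(-\sigma^2/m).$$

For independent uniform signs, Hoeffding's inequality gives $\sigma^2\le2m\ln(2/\pi_0)$ outside probability $\pi_0$. So an event of probability at least $2\pi_0$ for independent signs has probability at least $\pi_0^3/4$ for our $\xi$. Put $\Lambda_0\triangleq\frac14\ln(1/\delta)$. If $\delta_0$ is small, it is therefore enough in these three examples to find an event of probability at least $c\exp(-\Lambda_0)$ for independent signs.

We use the standard fact that a sum of $d$ independent signs is at least $c\min\{d,\sqrt{d\Lambda_0}\}$ with probability at least $c\exp(-\Lambda_0)$.

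*The term $\sqrt{\Lambda/m}$.* Take $L_p=1$ for $p\le m$. All stability parameters are zero and $G=\sigma/m$, so the fact above applies. From now on we may disregard any term that is $O(\sqrt{\Lambda/m})$.

*The term $\sqrt{\delta_a\Lambda}$.* We may assume $\delta_am\ge2$. Let $h$ be the largest even integer not exceeding $\delta_am$, and choose $d=\lfloor m/h\rfloor$ disjoint blocks of size $h$ in $[m]$. For $p$ in a block $Q$, let $L_p=\frac12\big(1+\prod_{l\in Q\setminus\{p\}}\xi_l\big)$. Let all other losses be zero.

An exchange alters at most $2h\le\delta_an$ losses. It alters $L_i$ only if $i$ and $j$ share a block, which has probability at most $\delta_a\le\delta_2$. So (14) and (15) hold. Moreover,

$$G=\frac1{2m}\sum_Q\sum_{p\in Q}\xi_p+\frac h{2m}\sum_Q\prod_{p\in Q}\xi_p .$$

The second part is $h/(2m)$ times a sum of $d$ independent signs. The map $\xi\mapsto-\xi$ preserves it and negates the first part. Hence $G\ge c\min\{1,\sqrt{\delta_a\Lambda}\}$ with probability at least $c\exp(-\Lambda_0)$.

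*The term $b_1\Lambda$.* Assume $b\triangleq\min\{1,b_1\}>0$. Put $t=\min\{1/4,\,b\Lambda_0/40\}$ and $T=tm$, and let $R$ be an even integer in $[8/b,10/b]$. If $R\ge T$, then $t^2\le\Lambda_0/(4m)$ and the term may be disregarded. So assume $R<T$.

Let $P(z)\triangleq\mathbf P\{\sigma\ge z\}$ for independent signs. For attainable values $z$ with $0\le z\le2T-2$,

$$\frac{\mathbf P\{\sigma=z\}}{\mathbf P\{\sigma=z+2\}}=\frac{m+z+2}{m-z}\le1+\frac{8T}m .$$

Shifting the interval $[T-R,T)$ by $R$ gives

$$P(T-R)\le(1+\exp(4RT/m))\,P(T)\le2\exp(\Lambda_0)\,P(T).$$

Draw $M=\lceil1/P(T-R)\rceil$ independent uniform vectors $w_\nu\in\{\pm1\}^m$, with scores $s_\nu=\langle w_\nu,\xi\rangle$. Note that $P(T-R)\le1/2$. For each $\xi$, the probability that one score is at least $T$ and all others are below $T-R$ equals

$$MP(T)\,(1-P(T-R))^{M-1}\ge\exp(-\Lambda_0)/8 .$$

By averaging, we can fix the vectors so that this event, together with $\sigma\ge0$, has probability at least $\exp(-\Lambda_0)/16$ over $\xi$. For $p\le m$ define

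$$
L_p=\sum_\nu\frac{1+w_{\nu,p}}2\,\min\Big\{1,\ \frac{(s_\nu-\max_{\nu'\ne\nu}s_{\nu'})_+}R\Big\}.
$$

At each $\xi$ the summands are nonnegative and at most one is nonzero. An exchange flips at most two signs, so it moves each summand by at most $8/R$. It follows that it moves $L_p$ by at most $8/R\le b_1\le b_2$, so (14) and (15) hold without exceptions. On the event above, $G=(\sigma+\max_\nu s_\nu)/(2m)\ge t/2$.

*The term $b_2$.* Under (R2) the previous example covers it. Under (R1), take $L_p=1-\min\{1,b_2\}\mathbf 1\{p\in S\}$ for all $p\in[n]$. An exchange alters only $2\le\delta_an$ losses, each by at most $b_2$, and $G=\min\{1,b_2\}$ always.

*The term $(\delta_b+\delta_2)/\delta$.* Recall that $\delta_b\le\delta_2$, and put $t=\min\{1/4,\,\delta_2/(36\delta)\}$. We may assume $tm\ge\log_2(1/\delta)+2$, since otherwise $t=O(\sqrt{\Lambda/m})$. Fix a set $K$ of $\lfloor tm\rfloor$ indices. Each index added to a set $Z\subset K$ multiplies $\mathbf P\{Z\subset S\}$ by a factor in $[1/3,1/2]$. So there is $Z\subset K$ with

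$$|Z|\le\log_2(1/\delta),\qquad6\delta\le\mathbf P\{Z\subset S\}<18\delta .$$

For all $p\in[n]$ let $L_p=1-\mathbf 1\{Z\subset S,\ p\in K\cap S\}$. Given $Z\subset S$, the mean of $|K\cap S|$ is at least $|K|/3$. So $|K\cap S|\ge|K|/6$ with conditional probability at least $1/5$. Hence $G\ge t/12$ with probability at least $6\delta/5$.

An exchange alters a loss only if it meets $K$ and one of $S,S^e$ contains $Z$. This has probability at most $36\delta t\le\delta_2$, which proves (15), and also (14) under (R2). Under (R1), note that an exchange alters a loss outside $\{i,j\}$ only if it meets $Z$ and one of $S,S^e$ contains $Z$. For small $\delta_0$ this has probability at most $36\delta\log_2(1/\delta)/m\le1/m\le\delta_b$. As $2\le\delta_an$, (14) follows. $\square$

## 7 High Confidence Stability Estimation

The estimation method of [8] uses an oracle `diff`. Given any split $\tilde S$, exchange $e$ and index $p$, the oracle uses the observed labels to return an upper bound on $|\mathcal A_{\tilde S}(x_p)-\mathcal A_{\tilde S^e}(x_p)|$. Theorem 1 allows a much smaller number of calls to it.

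Fix $\delta_a\in[0,1)$ and $\epsilon,\delta\in(0,1)$, and set $\delta_b=\delta_2=\epsilon\delta$. Draw $M=\lceil\ln(1/\delta)/(\epsilon\delta)\rceil$ independent uniform pairs $(\tilde S,e)$. For each pair, record the $(\lfloor\delta_an\rfloor+1)$-th largest of the $n$ oracle values, and the value at the exchanged training point. Let $\hat\beta_1$ and $\hat\beta_2$ be the respective maxima over the $M$ draws.

**Corollary 1.** *For any algorithm $\mathcal A$, with probability at least $1-3\delta$ over $S$ and the draws, (16) holds with $\hat\beta_1,\hat\beta_2$ in place of $\beta_1,\beta_2$ and with $(\delta_b+\delta_2)/\delta=2\epsilon$.*

**Proof:** Let $\beta_1^*,\beta_2^*$ be the least nonnegative values that satisfy (14) and (15). They do not depend on $S$. Let $Y(\tilde S,e)$ be the $(\lfloor\delta_an\rfloor+1)$-th largest true change in the predictions. Condition (14) says that $\mathbf P\{Y>\beta_1\}\le\epsilon\delta$, so minimality gives $\mathbf P\{Y\ge\beta_1^*\}\ge\epsilon\delta$. The oracle values dominate the true changes, whatever $S$ was observed. Hence

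$$\mathbf P\{\hat\beta_1<\beta_1^*\}\le(1-\epsilon\delta)^M\le\delta .$$

The same argument applies to $\hat\beta_2$. Apply Theorem 1 with $\beta_1^*,\beta_2^*$, and note that its right-hand side increases in both. $\square$

The number of sampled exchanges depends only on $\epsilon$ and $\delta$. For $\epsilon=m^{-1/2}$ and fixed $\delta$, the routine makes $O(\sqrt m\,(m+u))$ oracle calls. The cost reported in [8] is $\Omega(m^4(m+u))$.

## 8 Concluding Remarks

We have shown that weak transductive stability controls the test error without the powers of $m$ that multiply its parameters in [8], and without uniform stability. The two kinds of exception in (14) have different costs. A $\delta_a$-fraction of sensitive points acts like a reduction of the sample size to $1/\delta_a$. A $\delta_b$-fraction of unstable exchanges adds at most $C\delta_b/t$ to the probability of a gap of size $t$.

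Our absolute constants are not optimized, and numerical use of Corollary 1 would require explicit values. Optimality is proved only for $u=m$ in the ranges (R1) and (R2). Outside these ranges the parameters constrain one another, and Theorem 2 can be the better bound. We also leave open whether the factor $n/k$ in $\rho$, which is present in [8] as well, is necessary when $m$ and $u$ are very different.
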